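# MINIMUM CONCAVE COST SERIES PRODUCTION SYSTEMS WITH BACKLOGGED INTERMEDIATE DEMANDS—THRESHOLDS OF APPROXIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the concave-cost series production system with N facilities and n periods in which every facility may have a market. Market demand may be backlogged, but the requirement of the next facility may not. Costs may vary with time, and N is part of the input. We show the following.

(i) With g positive demands written in binary, no quasi-polynomial algorithm comes within a factor $\log^{2-\varepsilon}g$ of the optimum, unless NP has quasi-polynomial Las Vegas algorithms. The factor $O(\log^2 g/\log\log g)$ is attainable in quasi-polynomial time.

(ii) If every demand is 0 or 1 and only production at the first facility has a non-linear cost, the best factor attainable in polynomial time is $\Theta(\log\log Nn)$. The lower bound assumes that satisfiability of formulas of length s cannot be decided in time $2^{s^{o(1)}}$.

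## 1. Introduction and Summary

Consider N facilities in series, each supplying the next. In period i, facility k faces a known market demand $r_i^k\ge0$, produces $x_i^k$, keeps a stock $y_i^k$ and carries a backlog $w_i^k$. The corresponding costs $c_i^k,h_i^k,p_i^k$ are concave, non-decreasing and zero at zero. Let g be the number of positive demands, m the number of facilities having one, and D the ratio of the total demand to the least positive demand. We call the system *simple* if all costs other than the $c_i^1$ are linear.

Zangwill [20] solved the case of one final market without backlogging in $O(Nn^4)$ operations. Konno [14] described the general system and treated two extensions: backlogging at the final facility, and one intermediate market. He also remarked that the two can be combined. Without backlogging, the problem is now known to be polynomial for fixed m and NP-hard in general; see Ahmed, He, Li and Nemhauser [1] and Zhao and Zhang [21]. NP-hardness leaves room for algorithms with arbitrarily small relative error, and we know of no published result that excludes them.

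We show that no constant factor is attainable, under standard complexity assumptions, once both of Konno's extensions are allowed at every facility. We also find the order of the best factor in the following cases, up to lower-order factors in the first.

| System | Unattainable factor | Assumption | Attainable factor |
|---|---|---|---|
| General | $\log^{2-\varepsilon}g$ | NP has no quasi-polynomial Las Vegas algorithms | $O(\log^2g/\log\log g)$ |
| Simple | $(1-\varepsilon)\ln m$ | P ≠ NP | $O(\log m)$ |
| Simple, demands 0 or 1 | $o(\log\log Nn)$ | Satisfiability has no $2^{s^{o(1)}}$ algorithm | $O(\log\log Nn)$ |

The first row concerns quasi-polynomial time and the others polynomial time. The last two upper bounds come from one algorithm, whose factor is $O(\log(2+\min\{m,\log D\}))$.

The source of hardness is that a backlogged demand can let an expensive lot go by and wait for a cheap one. We use this to place non-planar covering problems inside a series system. Scaling demands and unit costs geometrically to imitate priorities is an idea used by Chuzhoy, Gupta, Naor and Sinha [7], whose $\Omega(\log\log)$ lower bound concerns unrestricted undirected networks. Other borrowed tools are credited where they are used.

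## 2. Series System with Backlogging at Every Facility

Let $z_i^k$ be the amount delivered to market k in period i. The problem is:

$$(1)\qquad \text{minimize}\quad \sum_{i=1}^n\sum_{k=1}^N\{c_i^k(x_i^k)+h_i^k(y_i^k)+p_i^k(w_i^k)\}$$

s.t.

$$(2)\qquad\begin{cases}y_i^k=y_{i-1}^k+x_i^k-x_i^{k+1}-z_i^k,\\ w_i^k=w_{i-1}^k+r_i^k-z_i^k,\\ x_i^k,\ y_i^k,\ w_i^k,\ z_i^k\ge0,\\ x_i^{N+1}=y_0^k=y_n^k=w_0^k=w_n^k=0.\end{cases}$$

Konno writes out backlogging equations only for the final facility. At an intermediate facility, $z_i^k\ge0$ says that the next facility cannot process material that has not yet been made. Our lower bounds use this condition. We write OPT for the minimum, and assume that costs can be evaluated in polynomial time. The *rate* of a linear cost is its cost per unit.

Problem (1)–(2) is a flow problem on an acyclic network with a source, stock nodes $(i,k)$, and market nodes $[i,k]$ absorbing $r_i^k$:

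- $x_i^k$ enters $(i,k)$ from $(i,k-1)$, or from the source if $k=1$;
- $y_i^k$ goes from $(i,k)$ to $(i+1,k)$;
- $z_i^k$ goes at no cost from $(i,k)$ to $[i,k]$;
- $w_i^k$ goes from $[i+1,k]$ to $[i,k]$.

Every schedule decomposes into flows along paths from the source to the demands. Some optimal flow is an arborescence [19].

We shall embed the *group Steiner problem on a tree* in this network. An instance consists of a rooted tree with non-negative integer edge costs and non-empty sets of leaves $G_1,\dots,G_g$, called groups. All leaves have depth H and are numbered in depth-first order. An edge set is feasible if, for every group, it contains the path from the root to some leaf of that group. Let $\tau$ be the least cost of a feasible set, and let the integer $\Lambda\ge1$ bound the cost of every root-to-leaf path. The case $H=1$ is weighted set cover.

A *page* is a list of groups in which the interval $[\min G,\max G]$ of each group G meets no later group of the list. A single group is always a page.

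**Theorem 1.** Suppose the groups are partitioned into P pages. Let $A\ge1$ be an integer, $M=2A\Lambda$ and $U=M^{P-1}$.

(i) One can construct a system with $H+g$ facilities and one period per leaf such that

$$(3)\qquad AU\tau\le \mathrm{OPT}\le AU\tau+gU.$$

Each of the last g facilities has one positive demand, and there are no others. Production at the first H facilities has fixed charges, all other costs are linear, and all data are integers at most $M^P$. Any schedule of cost C yields a feasible edge set of cost at most $C/(AU)$.

(ii) If $H=1$, then (3) also holds for a simple system with $g+1$ facilities, $M^P+1$ periods per leaf, demands 0 or 1, and integer charges and rates at most $M^P$.

*Proof.*

(i) Identify period i with leaf i. For $k\le H$, production at $(i,k)$ has a fixed charge equal to AU times the cost of the k-th edge on the path to leaf i. Holding from $(i,k)$ to $(i+1,k)$ is free if $k\le H$ and the paths to leaves i and $i+1$ share their k-th edge. Every other holding rate is $M^P$. The first H facilities have no demand and hence no backlog.

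Number the groups page by page, respecting the order within each page. If $G_j$ is on page a, let $C_j$ be the union of $G_j$ and the later groups on that page. Put $\pi_0=0$ and

$$\pi_j(i)=\begin{cases}M^{a-1},&i\in C_j,\\ M^a,&i\notin C_j.\end{cases}$$

Then $\pi_j(i)$ is non-decreasing in j, and the definition of a page gives

$$(4)\qquad C_j\cap[\min G_j,\max G_j]=G_j.$$

Facility $H+j$ has production rate $\pi_j(i)-\pi_{j-1}(i)$ in period i. Its demand is $M^{P-a}$, in period $\min G_j$. Its backlogging rate is 0 for $i<\max G_j$ and $M^P$ otherwise.

For the upper bound, take an optimal edge set and a leaf $i_j\in G_j$ reached by it, for each j. For each of its edges, at depth k say, let facility k produce only in the first period below that edge, and hold for free among the periods below it. This brings the material for demand j to $(i_j,H)$ at a total charge of at most $AU\tau$. Process that material in period $i_j$ down to facility $H+j$ and deliver it. Backlogging is free, and processing costs $M^{P-a}M^{a-1}=U$ for each j.

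For the lower bound, take any schedule. Let T be the set of tree edges whose charge is paid at least once. Say that $G_j$ is *missed* if T contains the path to none of its leaves.

Consider a flow path serving a missed group $G_j$ on page a. If it uses a holding or backlogging arc of positive rate, it pays at least $M^P\ge M^a$ per unit. Otherwise it stays in one period $i\in[\min G_j,\max G_j]$ from node $(i,H)$ until delivery. Since all its holding is free, its production at each facility $k\le H$ occurs in a period sharing the k-th edge with i. Thus T contains the path to leaf i, so $i\notin G_j$. By (4), the flow path pays $\pi_j(i)=M^a$ per unit.

Each missed group therefore accounts for linear costs of at least $M^P\ge AU\Lambda$. Adding to T one root-to-leaf path for each missed group gives a feasible set of cost at most $C/(AU)$.

(ii) Insert $M^P$ idle periods before each original period. Give production in idle periods, and holding in all periods, the rate $M^P$. Replace demand j by $M^{P-a}$ unit demands in the idle periods just before $\min G_j$. Backlogging at facility $H+j$ remains free exactly until the period of leaf $\max G_j$.

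The schedule constructed in (i) has the same cost. A flow path that produces in an idle period pays at least $M^P$ per unit, and the argument of (i) covers all other paths. ∎

For the upper bounds we need a standard replacement of concave costs. Let $r_{\min}$ be the least positive demand and R the total demand. Replace an arc of cost $\phi$ by parallel arcs, one for each $\theta=2^jr_{\min}\le R$ with $j\ge0$, having fixed charge $\phi(\theta)$ and rate $\phi(\theta)/\theta$. We have

$$(5)\qquad \phi(x)\le\phi(\theta)(1+x/\theta)\quad(x\ge0),$$

and the right side is at most $3\phi(x)$ if $\theta\le x<2\theta$. By (5) and subadditivity, a flow in the new network gives a schedule of no greater cost. Conversely, the positive flows of an optimal arborescence lie in $[r_{\min},R]$, so it gives an arborescence of cost at most $3\,\mathrm{OPT}$ in the new network.

**Theorem 2.** Fix $\varepsilon>0$, and let the data be written in binary.

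(i) Unless NP has quasi-polynomial Las Vegas algorithms, (1)–(2) cannot be approximated within $\log^{2-\varepsilon}g$ in quasi-polynomial time, even with only fixed charges and linear costs.

(ii) Unless P = NP, simple systems cannot be approximated within $(1-\varepsilon)\ln m$ in polynomial time.

(iii) For arbitrary concave costs, the factor $O(\log^2g/\log\log g)$ is attainable in quasi-polynomial time.

*Proof.*

(i), (ii) Apply Theorem 1(i) with one group per page and $A=g^2$. The data have polynomial length and $m=g$. If $\tau\ge1$, an $\alpha$-approximate schedule yields an $\alpha(1+1/g)$-approximate edge set. The case $\tau=0$ is trivial.

Halperin and Krauthgamer [13] prove, under the assumption in (i), that the group Steiner problem on trees has no $\log^{2-\varepsilon}g$ approximation for any fixed $\varepsilon>0$. Their quasi-polynomial gap reduction also excludes quasi-polynomial algorithms. Attaching paths of zero cost brings their instances to our form, and (i) follows. Dinur and Steurer [10] prove that set cover with g elements is NP-hard to approximate within $(1-\varepsilon)\ln g$. Taking $H=1$ gives (ii).

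(iii) Make the replacement (5) on every arc. Let the network have $\nu$ nodes and positive rates between $\ell_{\min}$ and $\ell_{\max}$. The *price levels* are 0 and the numbers $\ell_{\min}(1+1/\nu)^j$, $j\ge0$, up to the first that exceeds $3\nu\ell_{\max}$. There are polynomially many.

Create a node $(v,\lambda)$ for each node v and level $\lambda$. For an arc from u to v with charge f and rate $\ell$, join $(u,\lambda)$ to $(v,\lambda')$ at cost f, where $\lambda'$ is the least level at least $\lambda+\ell$, if one exists. For a demand $r_d$ at node d, add a terminal, entered from $(d,\lambda)$ at cost $r_d\lambda$. The root is the source at level 0.

An arborescence flow lifts to a directed Steiner tree whose cost is larger by a factor of at most $(1+1/\nu)^\nu<3$. Conversely, routing the demands along any Steiner tree costs no more than that tree. Directed Steiner trees with g terminals can be approximated within $O(\log^2g/\log\log g)$ in quasi-polynomial time [11], [12]. ∎

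## 3. Series System with Demands of Zero or One Unit

The system of Theorem 1(ii) has size exponential in the number of pages. We therefore need hard covering problems with very few pages. We obtain them by carrying a cyclic symmetry through Dinur's proof of the PCP theorem. Routing constraints through a structured graph, as in step (i) below, is a known technique; see Dinur and Meir [9].

A *constraint graph* is a directed multigraph whose vertices are to be labelled from a finite alphabet, with a set of allowed label pairs on each edge. Its *gap* is the least fraction of edges violated by a labelling. Degrees and eigenvalues refer to the underlying undirected graph.

We use the PCP theorem, which reduces satisfiability to distinguishing gap 0 from gap at least a positive constant, over a fixed alphabet. We also use the following results from [8]. The operations in (a) and (b) preserve gap 0.

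(a) For a fixed degree, regular expanders with a uniform spectral gap can be constructed on any number of vertices. Replace each vertex of a constraint graph by such an expander on its incident edge ends, with equality constraints. The result is regular of fixed degree, and the gap falls by at most a constant factor.

(b) Let G be $\Delta$-regular, with a loop at each vertex and all non-trivial eigenvalues at most $\lambda<\Delta$ in absolute value. For fixed t, one can construct a constraint graph $G^t$ on the same vertices, over a larger fixed alphabet, with one edge for each walk of length t. Its gap is at least $\beta\sqrt t\min\{\mathrm{gap}(G),1/t\}$, where $\beta>0$ does not depend on t.

(c) There are an alphabet $\Sigma_0$ and $\varepsilon_0>0$ such that every Boolean circuit has a *tester*: a constraint graph over $\Sigma_0$ whose vertices include the inputs, with their labels read as bits. Every accepted input extends to a labelling that violates no edge. If an input has relative distance at least $\delta$ from all accepted inputs, every extension violates at least a fraction $\varepsilon_0\delta$ of the edges.

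Call a constraint graph *cyclic* if its vertex set is $B\times\mathbb Z_q$ and its edges are partitioned into *orbits* of the form

$$\{((a,x),(b,x+t)):x\in\mathbb Z_q\}.$$

The constraints within an orbit may differ.

**Theorem 3.** There is a constant $\gamma>0$ such that a formula of length s can be transformed in time $2^{O(\log^2s)}$ into a cyclic constraint graph over a fixed alphabet, of size $s^{O(1)}$ and with $(\log s)^{O(1)}$ orbits. Its gap is 0 if the formula is satisfiable and at least $\gamma$ otherwise.

*Proof.*

(i) By the PCP theorem and (a), start from a regular graph of fixed degree whose gap is 0 or at least a constant. Enlarging $\Sigma_0$ by duplicate symbols if necessary, we may take its alphabet to be $\Sigma_0$. Place its vertices in $\mathbb Z_q$, where $q=2^\mu$ is as small as possible. Split its edges into $O(1)$ partial injections, and extend these to permutations using edges that allow every pair. We call such edges *trivial*.

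By Beneš's theorem [5], any permutation can be routed along disjoint paths in $2\mu-1$ steps, where each step either keeps or changes one prescribed binary digit. A step thus adds 0 or $\pm2^j$ for a prescribed j, and is contained in three orbits.

For each permutation, introduce new copies of $\mathbb Z_q$ as the intermediate layers, using the original copy as both first and last layer. Put the original constraint on the last edge of each route and equality on its other edges. Make all unused edges trivial. A violated original constraint forces a violation on its route. We thus obtain $\Theta(\mu)$ orbits and gap either 0 or $\Omega(1/\mu)$.

Choose $t_1,\dots,t_\kappa\in\mathbb Z_q$, with $\kappa=O(\mu)$, such that

$$(6)\qquad \frac1\kappa\sum_j\cos(2\pi\xi t_j/q)\le\frac12\qquad(\xi\in\mathbb Z_q,\ \xi\ne0).$$

Random choices satisfy this with room to spare by Hoeffding's inequality (compare [2]), so exhaustive search finds them in the time allowed. Duplicate all edges a constant number of times so that there are at least $\kappa$ orbits. Steps (ii) and (iii) form a round, which will be repeated and never reduces the number of orbits.

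(ii) Apply (a), using translates of the same expander at all translates of a vertex. The result is cyclic, on a set $B\times\mathbb Z_q$ with $|B|\ge\kappa$. Assign shifts $t(a)$ to the elements $a\in B$ by running repeatedly through $t_1,\dots,t_\kappa$. Add the following trivial edges: a loop at every vertex, the same expander on every $B\times\{x\}$, and an edge from every $(a,x)$ to $(a,x+t(a))$. The graph is cyclic and regular of fixed degree $\Delta$, and its gap has fallen by at most a constant factor.

To verify the eigenvalue condition in (b), decompose functions on $B\times\mathbb Z_q$ into the orthogonal invariant spaces of functions $f(a)\exp(2\pi\sqrt{-1}\,\xi x/q)$. Write $f=f_0+f_1$, with $f_0$ constant and $f_1$ of mean zero. The Laplacian quadratic form, divided by q, is at least

$$(7)\qquad c\|f_1\|^2+\|\omega f\|^2,\qquad \omega(a)=\sqrt{2-2\cos(2\pi\xi t(a)/q)},$$

where $c>0$ is the spectral gap of the expanders.

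For $\xi=0$, orthogonality to the constants gives $f_0=0$. For $\xi\ne0$, each $t_j$ is used at least $|B|/(2\kappa)$ times, so the mean of $\omega^2$ is at least $1/2$ by (6). Hence

$$\|\omega f\|\ge\|f_0\|/\sqrt2-2\|f_1\|.$$

Use the first term of (7) if $\|f_1\|\ge\|f_0\|/4$, and the second otherwise. In all cases (7) is $\Omega(\|f\|^2)$. The second eigenvalue is therefore bounded away from $\Delta$, and the loops keep the least eigenvalue away from $-\Delta$.

(iii) Apply (b). Translations act on walks, so $G^t$ is cyclic. Let $\Sigma$ be its alphabet. We must return to $\Sigma_0$ without letting the new edges depend on the constraints.

Take a binary code e of relative distance at least $1/2$, with a codeword for each element of $\Sigma$ and each subset of $\Sigma^2$. Let $\Gamma$ be a tester for the circuit accepting exactly the triples $(e(\alpha),e(\alpha'),e(Q))$ with $(\alpha,\alpha')\in Q$.

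Give every vertex of $G^t$ a block of new vertices, one for each bit of a codeword. For each edge $(u,v)$ with allowed set Q, take a copy of $\Gamma$ and identify its first two input blocks with those of u and v. Rewrite its constraints to read the third block as $e(Q)$, whatever its labels are. Every edge receives the same underlying graph, so the result is cyclic. Gap 0 is preserved.

Given any labelling, decode the block of each vertex to a nearest codeword of a label. If the decoded labels violate an edge, every accepted triple differs from the input of its tester in at least a quarter of one block. At least a fraction $\varepsilon_0/12$ of that copy of $\Gamma$ is then violated. This loss does not depend on t.

For a sufficiently large fixed t, a round therefore changes a gap $\delta$ to at least $\min\{2\delta,\gamma\}$, with $\gamma>0$ fixed. It multiplies the number of orbits by at most a constant. After $O(\log\mu)$ rounds we have the required gap and $\mu^{O(1)}$ orbits, where $\mu=O(\log s)$. ∎

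**Theorem 4.** Unless satisfiability can be decided in time $2^{s^{o(1)}}$, no deterministic quasi-polynomial algorithm approximates (1)–(2) within $o(\log\log Nn)$. This holds for simple systems with demands 0 or 1, whose costs consist of integer fixed charges and rates at most n.

*Proof.*

(i) Let G be the graph of Theorem 3, and put $K=\lceil(\log\log s)^2\rceil$. We may assume that G has no isolated vertex and that each edge allows some pair; an edge allowing none shows the formula to be unsatisfiable.

Form a bipartite constraint graph. Its left vertices are the edges of G, labelled by their allowed pairs, and its right vertices are the vertices of G. Join each edge of G to its two ends, requiring agreement. In the unsatisfiable case, no labelling satisfies more than a fraction $1-\gamma/2$ of these constraints.

Call a set of edges a *chain* if it can be listed with both its left and its right ends strictly increasing. Order the left vertices by orbit and then by $x\in\{0,\dots,q-1\}$. Order the right vertices $(a,x)$ lexicographically. Each orbit contributes at most three chains: one for its tails, and two for its heads, split where $x+t$ wraps around.

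Take the $\ell$-fold product of this bipartite graph, with all constraints checked coordinatewise. By Raz's parallel repetition theorem [17], in the unsatisfiable case at most a fraction $2^{-\Omega(\ell)}$ of its edges can be satisfied. Choose $\ell=O(\log K)$ to make this fraction less than $1/(8K^2)$.

Let E be the resulting edge set and $\Sigma$ the right alphabet, so $|\Sigma|=K^{O(1)}$. The constraint on $e=(u,v)$ is a map $\psi_e$ from the labels of u to $\Sigma$. A product of chains is a chain in lexicographic order. Hence E is partitioned into

$$b=(\log s)^{O(\log K)}\le2^{O(K)}$$

chains, and every degree is at most b.

(ii) We use the covering construction of Lund and Yannakakis [16]. Take a family $\mathcal Z$ of subsets of $\Sigma$ such that, for all disjoint $X,Y\subseteq\Sigma$ with $|X|+|Y|\le4K$, some $Z\in\mathcal Z$ avoids X and contains Y. A random subset works for a given pair with probability at least $2^{-4K}$, and there are at most $(2|\Sigma|+1)^{4K}$ pairs. Greedy selection therefore gives $|\mathcal Z|\le2^{O(K)}$, in time $2^{K^{O(1)}}$.

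Build a tree of depth 1 with a leaf $(v,\alpha)$ for every vertex v and label $\alpha$ of v. Its edge costs $\deg v$. For $e=(u,v)\in E$ and $Z\in\mathcal Z$, define the group

$$G_{e,Z}=\{(u,\alpha):\psi_e(\alpha)\in Z\}\cup\{(v,\beta):\beta\notin Z\}.$$

Any pair of labels satisfying e gives a leaf of this group. Thus the groups are non-empty, and $\tau\le2|E|$ in the satisfiable case.

Conversely, suppose $\tau\le2K|E|$, and let $S(v)$ be the labels chosen at v by an optimal solution. Then $\sum_{(u,v)\in E}(|S(u)|+|S(v)|)=\tau$, so at least half the edges have $|S(u)|+|S(v)|\le4K$. On each such edge, $\psi_e(S(u))$ meets $S(v)$, since otherwise some $G_{e,Z}$ is missed. Choosing a random label from each non-empty list satisfies such an edge with probability at least $1/(2K)^2$. Some labelling therefore satisfies a fraction at least $1/(8K^2)$ of E. Hence $\tau>2K|E|$ in the unsatisfiable case.

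(iii) Order the leaves by listing the left vertices in decreasing order and then the right vertices in increasing order, keeping the leaves of each vertex together. Along a chain, both ends of the edges move strictly outward. For a fixed chain and a fixed Z, the groups $G_{e,Z}$ therefore form a page.

Apply Theorem 1(ii) with $P=b|\mathcal Z|$, $A=|\mathcal Z|$ and $\Lambda=b$. There are $A|E|$ groups, so (3) gives

$$\mathrm{OPT}\le3AU|E|\ \text{ if the formula is satisfiable},\qquad \mathrm{OPT}>2KAU|E|\ \text{ otherwise}.$$

Both P and M are at most $2^{O(K)}$, and there are at most $s^{O(\log K)}2^{O(K)}$ leaves and groups. Consequently $Nn\le2^{2^{O(K)}}$, and all cost coefficients are at most $M^P\le n$.

For large s, a factor $o(\log\log Nn)$ is less than $2K/3$ and distinguishes the two cases. The construction and a quasi-polynomial algorithm together take time $2^{2^{O(K)}}=2^{s^{o(1)}}$. ∎

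## 4. Series System with Concave Production Costs at the First Facility Only

We now show that Theorems 2(ii) and 4 are best possible for simple systems, up to constant factors.

Make the replacement (5) on the production arcs of facility 1, and call each new arc a *site*. Delete the source. Represent a site $\sigma$ of period i, with charge $f_\sigma$, by a new node with a single arc to $(i,1)$ having the rate of that site. Let $\delta(\sigma,v)$ be the shortest-path distance when rates are used as lengths. Write $r_d$ for a positive demand at a market node d, and consider the linear program

$$(8)\qquad\text{minimize}\quad\sum_\sigma f_\sigma u_\sigma+\sum_d r_d\bar\delta_d$$

s.t.

$$\bar\delta_d=\sum_\sigma\delta(\sigma,d)u_{\sigma d},\qquad\sum_\sigma u_{\sigma d}=1,\qquad0\le u_{\sigma d}\le u_\sigma\le1.$$

Its value L is at most $3\,\mathrm{OPT}$. We filter an optimal solution in the manner of Lin and Vitter [15]. Let $\rho_d$ be the least number $2^jL/R$, with integer $j\ge0$, that is at least $2\bar\delta_d$. Since $\bar\delta_d\le DL/R$, there are at most $\lceil\log_2D\rceil+2$ distinct radii. Also

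$$(9)\qquad\sum_d r_d\rho_d\le5L.$$

For $d=[j,k]$, let $I_d$ consist of the stock nodes $(t,k)$, $t\ge j$, for which backlogging a unit from period j until period t costs at most $\rho_d$. These nodes are consecutive in row k. Define

$$B'_d=\{\sigma:\delta(\sigma,d)\le\rho_d\},\qquad B_d=\{\sigma:\delta(\sigma,v)\le\rho_d\text{ for some }v\in I_d\}.$$

Then $B'_d\subseteq B_d$, and every site of $B_d$ is within $2\rho_d$ of d. Markov's inequality gives $\sum_{\sigma\in B'_d}u_\sigma\ge1/2$.

The *traces* of a family of sets on F are the distinct intersections of its members with F. Call a family *planar* if, for every set F of sites, its two-element traces form a planar graph on F.

**Theorem 5.**

(i) For each $\rho$, the family $\{B_d:\rho_d=\rho\}$ is planar.

(ii) For each k, the family of sets $B'_d$ with d at facility k is planar.

(iii) A planar family has $O(|F|\kappa^4)$ non-empty traces of size at most $\kappa$ on any set F.

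*Proof.*

(i) The sites of F and the stock nodes form a planar graph, and no path to a stock node uses a market node. Assign each node within distance $\rho$ of F to its nearest site in F, breaking ties by a fixed order. Call these nodes *near*. The nodes assigned to a site form its *cell*. A cell contains its site and every shortest path from that site to a node of the cell, so it is connected.

Give each remaining node to the cell of the closest near node to its left in the same row, if there is one. The cells remain connected and disjoint, so their adjacency graph is planar.

Suppose $B_d\cap F=\{\sigma,\sigma'\}$. Take shortest paths of length at most $\rho$ from these sites to nodes $v,v'\in I_d$. Every node on these paths is near, and its assigned site also reaches $I_d$ within $\rho$. That site must be $\sigma$ or $\sigma'$. The same holds for the near nodes of $I_d$ between v and $v'$, and hence all nodes between them lie in these two cells. We have an undirected walk from $\sigma$ to $\sigma'$ inside the two cells, so they are adjacent.

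(ii) The sites, the stock nodes of facilities $1,\dots,k$ and the market nodes of facility k form a planar graph. Assign every node reachable from F to its nearest site. If $B'_d\cap F=\{\sigma,\sigma'\}$, the shortest paths from these sites to d lie in their two cells, as in (i). Again the cells are adjacent.

(iii) This is a known counting argument; compare [3]. We may assume $\kappa\ge2$. Call two sites *partners* if some trace of size at most $\kappa$ contains both. Sample each site of F with probability $1/\kappa$. A pair of partners becomes a two-element trace on the sample with probability at least $1/(e\kappa^2)$. By planarity, the expected number of such traces is at most $3|F|/\kappa$. There are thus at most $3e\kappa|F|$ pairs of partners, and some site has fewer than $17\kappa$ partners.

Since $K_5$ is not planar, no five sites have all their subsets as traces. By Sauer's lemma, the chosen site lies in $O(\kappa^4)$ traces of size at most $\kappa$. Delete it and use induction on $|F|$. ∎

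Let $J=\min\{m,\lceil\log_2D\rceil+2\}$. One of $\{B_d\}$ and $\{B'_d\}$ is a union of J planar families; call it $\mathcal B$. For some $\varphi=O(J)$ with $\varphi\ge3$, it has at most $\varphi|F|\kappa^4$ non-empty traces of size at most $\kappa$ on F. This remains true if F contains several copies of a site, since a trace is determined by its underlying sites.

We round by the quasi-uniform sampling of Varadarajan [18], in the form due to Chan, Grant, Könemann and Sharpe [6]. Bansal and Pruhs [4] similarly obtained a doubly logarithmic factor from logarithmically many scales in a scheduling problem.

**Algorithm.** (Simple Series System with Backlogging)

Let $\kappa^*$ be the least power of two at least $C\ln\varphi$, where C is a sufficiently large constant.

(i) Solve (8) and form $\mathcal B$. Let $\kappa$ be the least power of two that is at least $\kappa^*$ and at least the number of sites. Let F contain $\lfloor4\kappa u_\sigma\rfloor$ copies of each site $\sigma$.

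(ii) While $\kappa>\kappa^*$, perform the following phase.

- From a working copy of F, remove the elements one at a time. Always choose one lying in at most $\varphi\kappa^5$ current traces of size exactly $\kappa$, and make it *responsible* for those traces. Such an element exists by averaging.
- Mark each element of F independently with probability $\frac12+\eta_\kappa$, where $\eta_\kappa=\sqrt{\ln(\varphi\kappa^7)/(2\kappa)}$. The choice of C ensures $\eta_\kappa\le\frac12$.
- Whenever a recorded trace has fewer than $\kappa/2$ marks, open the site of its responsible element.
- Replace F by its marked elements, and halve $\kappa$.

(iii) Open all sites remaining in F. Serve each demand along a shortest path from a nearest open site.

**Theorem 6.** For simple systems, the marks can be chosen deterministically in polynomial time so that the schedule costs

$$O\big(\log(2+\min\{m,\log D\})\big)\cdot\mathrm{OPT}.$$

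For demands 0 or 1, the factor is $O(\log\log Nn)$.

*Proof.*

(i) We claim that every member of $\mathcal B$ without an open site has at least $\kappa$ elements in F. Initially, it has at least $2\kappa$ minus the number of sites, which suffices. During the removals of a phase, its trace at some moment has size exactly $\kappa$ and loses an element. That element becomes responsible for the trace. Either $\kappa/2$ elements of the trace are marked, or the site of that element is opened. This proves the claim.

At the end, every member of $\mathcal B$ contains an open site. By (9), the linear costs are at most $10L$.

(ii) Let $f(F)$ be the total charge of F, counting copies. By Hoeffding's inequality, a recorded trace receives too few marks with probability at most $1/(\varphi\kappa^7)$. Charge the responsible site once for each such failure. The expected charge in a phase is at most $f(F)/\kappa^2$.

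Let $\Psi$ be the charges so far plus $f(F)/\kappa$. Initially $\Psi\le4L$, and its expected value after a phase is at most

$$(1+1/\kappa+2\eta_\kappa)\Psi.$$

Given some of the marks, this expectation is computable from binomial tail probabilities. We can therefore fix the marks one at a time without increasing it. Rounding $\eta_\kappa$ up to a multiple of $1/\kappa$ makes the arithmetic rational and affects only constants.

The sum of $1/\kappa+2\eta_\kappa$ over powers of two greater than $\kappa^*$ is $O(1)$. Hence $\Psi=O(L)$ at the end, and the open sites cost at most $\kappa^*\Psi=O(L\log\varphi)$. Together with $L\le3\,\mathrm{OPT}$ and (5), this gives the bound. For demands 0 or 1, we have $D\le Nn$. ∎

The algorithm solves one linear program with $O(gn\log 2D)$ variables, followed by logarithmically many phases of polynomial work. Theorems 4 and 6 together give the threshold $\Theta(\log\log Nn)$ for simple systems with demands 0 or 1, under the assumption of Theorem 4. For such demands with concave costs at every facility, we have not closed the gap between Theorem 4 and Theorem 2(iii).

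## References

[1] Ahmed, S., Q. He, S. Li and G. L. Nemhauser, "On the Computational Complexity of Minimum-Concave-Cost Flow in a Two-Dimensional Grid," *SIAM Journal on Optimization*, **26** (2016); arXiv:1602.08515.

[2] Alon, N. and Y. Roichman, "Random Cayley Graphs and Expanders," *Random Structures and Algorithms*, **5** (1994).

[3] Aronov, B., A. Donakonda, E. Ezra and R. Pinchasi, "On Pseudo-Disk Hypergraphs," *Computational Geometry*, **92** (2021).

[4] Bansal, N. and K. Pruhs, "The Geometry of Scheduling," *SIAM Journal on Computing*, **43** (2014).

[5] Beneš, V. E., *Mathematical Theory of Connecting Networks and Telephone Traffic*, Academic Press, 1965.

[6] Chan, T. M., E. Grant, J. Könemann and M. Sharpe, "Weighted Capacitated, Priority, and Geometric Set Cover via Improved Quasi-Uniform Sampling," *Proc. SODA*, 2012.

[7] Chuzhoy, J., A. Gupta, J. Naor and A. Sinha, "On the Approximability of Some Network Design Problems," *ACM Transactions on Algorithms*, **4** (2008).

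[8] Dinur, I., "The PCP Theorem by Gap Amplification," *Journal of the ACM*, **54** (2007).

[9] Dinur, I. and O. Meir, "Derandomized Parallel Repetition via Structured PCPs," *Computational Complexity*, **20** (2011).

[10] Dinur, I. and D. Steurer, "Analytical Approach to Parallel Repetition," *Proc. STOC*, 2014.

[11] Ghuge, R. and V. Nagarajan, "Quasi-Polynomial Algorithms for Submodular Tree Orienteering and Other Directed Network Design Problems," *Proc. SODA*, 2020; arXiv:1812.01768.

[12] Grandoni, F., B. Laekhanukit and S. Li, "$O(\log^2k/\log\log k)$-Approximation Algorithm for Directed Steiner Tree: A Tight Quasi-Polynomial-Time Algorithm," *Proc. STOC*, 2019.

[13] Halperin, E. and R. Krauthgamer, "Polylogarithmic Inapproximability," *Proc. STOC*, 2003.

[14] Konno, H., "Minimum Concave Cost Series Production Systems with Deterministic Demands—A Backlogging Case," *Journal of the Operations Research Society of Japan*, **16** (1973).

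[15] Lin, J.-H. and J. S. Vitter, "ε-Approximations with Minimum Packing Constraint Violation," *Proc. STOC*, 1992.

[16] Lund, C. and M. Yannakakis, "On the Hardness of Approximating Minimization Problems," *Journal of the ACM*, **41** (1994).

[17] Raz, R., "A Parallel Repetition Theorem," *SIAM Journal on Computing*, **27** (1998).

[18] Varadarajan, K., "Weighted Geometric Set Cover via Quasi-Uniform Sampling," *Proc. STOC*, 2010.

[19] Zangwill, W. I., "Minimum Concave Cost Flows in Certain Networks," *Management Science*, **14** (1968), 429–450.

[20] Zangwill, W. I., "A Backlogging Model and a Multi-Echelon Model of a Dynamic Economic Lot Size Production System—A Network Approach," *Management Science*, **15** (1969), 506–527.

[21] Zhao, M. and M. Zhang, "Multiechelon Lot Sizing: New Complexities and Inequalities," *Operations Research*, **68** (2020).
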